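# Expressive Feedforward Layers by Reflection: A Short Proof of the Mixture-of-Activations Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward network (FFN) layer can use one fixed activation, a learned combination of activations (LA), or a mixture of activations with input-dependent weights (MoA). Wang et al. (2026) proved that these three designs form a strict hierarchy at every finite width, for both ordinary and gated FFNs. Their proof classifies the derivative jumps that each design can produce along a hyperplane. We give a simpler proof of both theorems, with the same targets and constants, that needs no such classification. *For ordinary FFNs*, one reflection cancels the network's kink and preserves the target's. *For gated FFNs*, we average left and right derivatives along the line $x_2=sx_1$. At a suitable order of differentiation, the Leibniz rule makes this average a polynomial in $s$, whereas the targets produce $\mathrm{ReLU}(s)$ up to scaling and a linear term.

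## 1 Introduction

Transformer FFN layers come in two common forms. A Type-I neuron applies an activation to one projection of the input, and a Type-II neuron multiplies two activated projections, as in SwiGLU (Shazeer, 2020). For both forms, Wang et al. (2026) showed that a single LA neuron can compute a function that no finite fixed-activation network computes. They also showed that a single MoA neuron can compute a function that no finite LA network computes.

Three of their four separations use a *jump profile*: the jump of $\partial_{x_2}f$ across $\{x_2=0\}$, defined for almost every $x_1$. One first determines which profiles a network can have, and then shows that the target's profile is not among them. For Type-II FFNs, this takes two auxiliary families of ridge functions, four lemmas, and an analytic continuation argument.

This paper replaces jump profiles with symmetrization. **The contributions** are the following:

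- For Type-I FFNs, we obtain the MoA lower bound from **one reflection**. After taking the odd part in $x_1$, it remains only to compare two slopes of a function of one variable.
- For Type-II FFNs, we obtain both separations from **one application of the Leibniz rule**. The argument takes place at the origin and is valid in every direction. It uses no auxiliary function classes, exceptional sets, or analytic continuation.

The theorems and targets are due to Wang et al. So are the short arguments for the inclusions and for the bound $1/(m+1)$, which we reprove to keep the paper self-contained.

## 2 Related Works

**Singularities of shallow networks.** Mukherjee and Basu (2017) showed that $\max\{0,x_1,x_2\}$ is not a sum of ReLUs by examining where it fails to be differentiable. Gradient jumps across hyperplanes enter the description of shallow ReLU networks by Lindsey (2026). Hu and Xu (2026) use one-sided directional derivatives to prove depth lower bounds for powers of ReLU. The closest work is Wang et al. (2026, Appendix B), which contains the only earlier proof of the hierarchy that we know. *Unlike that proof*, ours cancels the network's jumps without computing them.

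**Parity and Taylor coefficients.** The identity $\mathrm{ReLU}(t)=(t+|t|)/2$ implies the familiar fact that a bias-free shallow ReLU network has a linear odd part. This decomposition is used, for example, by Ongie et al. (2020) and by Liu and Yang (2026, Appendix C.2). Separately, Arefin et al. (2026) bound the width of gated layers through their Taylor coefficients, one degree at a time. *In comparison*, our Lemma A.1 carries the parity fact over to higher derivatives of products of two possibly nonsmooth activations, with arbitrary biases.

## 3 Method

**Notations.** Let $d\ge2$, $\Omega=[-1,1]^d$, $\bar{\mathbf x}=(\mathbf x,1)$, and $t_+=\max\{t,0\}$. The standard basis vectors of $\mathbb R^{d+1}$ are $\mathbf e_i$. We abbreviate $F(x_1,x_2,0,\dots,0)$ to $F(x_1,x_2)$, and write $g(b^\pm)$ for one-sided limits. The activations are

$$
(\sigma_1,\dots,\sigma_7)=(\mathrm{id},\ \mathrm{ReLU},\ \mathrm{ReLU}^2,\ \mathrm{LeakyReLU},\ \mathrm{GELU},\ \mathrm{SiLU},\ \tanh).
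$$

Their values at $t$ are $t$, $t_+$, $t_+^2$, $\max\{t,\eta t\}$, $t\Phi(t)$, $t/(1+e^{-t})$, and $\tanh t$. Here $\eta\in(0,1)$ is fixed and $\Phi$ is the standard normal distribution function.

### 3.1 Slopes

We measure errors in the norm $\|E\|_{\mathcal W^{1,\infty}}=\|E\|_{L^\infty(\Omega)}+\|\nabla E\|_{L^\infty(\Omega)}$, with $\nabla E$ the weak gradient. A continuous function of norm $\varepsilon$ is $\varepsilon$-Lipschitz on every axis-parallel segment in $\Omega$, as one sees by mollifying and passing to the limit. Both Type-I bounds then come from the following observation:

$$
\text{any two one-sided slopes of an $\varepsilon$-Lipschitz function differ by at most }2\varepsilon. \tag{1}
$$

### 3.2 Mean Derivatives

Each activation agrees with a smooth function on $(-\infty,0]$ and with a smooth function on $[0,\infty)$. At most one of its derivatives jumps, namely the derivative of order

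$$
r(\sigma)=\begin{cases}1,&\sigma\in\{\mathrm{ReLU},\mathrm{LeakyReLU}\},\\ 2,&\sigma=\mathrm{ReLU}^2,\\ \infty,&\text{otherwise (no jump)}.\end{cases}
$$

In other words,

$$
\sigma^{(j)}(b^+)=\sigma^{(j)}(b^-)\qquad\text{for all }b\in\mathbb R\text{ and all }j\ge0\text{ with }j\ne r(\sigma). \tag{2}
$$

We define the mean derivative of a function $g$ of one variable, and that of a function $F$ on $\Omega$ along the line of slope $s\in\mathbb R$, by

$$
D_ng(b)=\frac{g^{(n)}(b^+)+g^{(n)}(b^-)}2,\qquad M_nF(s)=D_n\big[t\mapsto F(t,st)\big](0).
$$

These limits exist for all networks and targets below. The operator $M_n$ is linear and depends only on the values of $F$ near the origin.

## 4 Theory

We now state the two theorems of Wang et al. (2026). Functions are considered on $\Omega$, scalar parameters range over $\mathbb R$, and vector parameters range over $\mathbb R^{d+1}$.

### 4.1 The Hierarchy for Type-I FFNs

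**Function classes.** Type-I networks use the dictionary $\mathcal K=\{\sigma_2,\dots,\sigma_7\}$. At width $m$, the three classes consist of the following functions:

$$
\begin{aligned}
\mathcal F_\sigma^{(m)}&:\quad \sum_{k=1}^m a_k\,\sigma(\mathbf w_k^\top\bar{\mathbf x}),\\
\mathcal F_{\rm LA}^{(m)}&:\quad \sum_{k=1}^m a_k\sum_{c=2}^7\alpha_c\,\sigma_c(\mathbf w_k^\top\bar{\mathbf x}),\\
\mathcal F_{\rm MoA}^{(m)}&:\quad \sum_{k=1}^m a_k\sum_{c=2}^7\tanh(\mathbf v_c^\top\bar{\mathbf x})\,\sigma_c(\mathbf w_k^\top\bar{\mathbf x}).
\end{aligned}
$$

**Theorem 4.1 (Type-I hierarchy).** *For all $d\ge2$ and $m\ge1$,*

$$
\bigcup_{\sigma\in\mathcal K}\mathcal F_\sigma^{(m)}\subsetneq\mathcal F_{\rm LA}^{(m)}\subsetneq\mathcal F_{\rm MoA}^{(m)}.
$$

- *The function $T_{\rm LA}=(x_1)_++(x_1)_+^2$ lies in $\mathcal F_{\rm LA}^{(1)}$, and every $f\in\bigcup_{\sigma\in\mathcal K}\mathcal F_\sigma^{(m)}$ satisfies*
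$$\|T_{\rm LA}-f\|_{\mathcal W^{1,\infty}}\ge\frac1{m+1}.$$
- *For each $\lambda>0$, the function $T_{\rm MoA}=\tanh(\lambda x_1)(x_2)_+$ lies in $\mathcal F_{\rm MoA}^{(1)}$, and every $f\in\mathcal F_{\rm LA}^{(m)}$ satisfies*
$$\|T_{\rm MoA}-f\|_{\mathcal W^{1,\infty}}\ge\frac12\tanh\lambda.$$

Appendix A.1 contains the proof.

**Main insight of the reflection.** Subtract the restrictions of an LA network to the lines $x_1=s$ and $x_1=-s$. Neurons that ignore $x_1$ cancel. For all but finitely many $s$, the remaining neurons are smooth at $x_2=0$. The target is odd in $x_1$, so its kink survives the subtraction.

### 4.2 The Hierarchy for Type-II FFNs

**Function classes.** Type-II networks use all seven activations:

$$
\begin{aligned}
\mathcal G_{\sigma_p,\sigma_q}^{(m)}&:\quad \sum_{k=1}^m a_k\,\sigma_p(\mathbf w_k^\top\bar{\mathbf x})\,\sigma_q(\mathbf u_k^\top\bar{\mathbf x}),\\
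\mathcal G_{\rm LA}^{(m)}&:\quad \sum_{k=1}^m a_k\sum_{1\le p\le q\le7}\alpha_{p,q}\,\sigma_p(\mathbf w_k^\top\bar{\mathbf x})\,\sigma_q(\mathbf u_k^\top\bar{\mathbf x}),\\
\mathcal G_{\rm MoA}^{(m)}&:\quad \sum_{k=1}^m a_k\sum_{1\le p\le q\le7}\tanh(\mathbf v_{p,q}^\top\bar{\mathbf x})\,\sigma_p(\mathbf w_k^\top\bar{\mathbf x})\,\sigma_q(\mathbf u_k^\top\bar{\mathbf x}).
\end{aligned}
$$

**Theorem 4.2 (Type-II hierarchy).** *For all $d\ge2$ and $m\ge1$,*

$$
\bigcup_{1\le p,q\le7}\mathcal G_{\sigma_p,\sigma_q}^{(m)}\subsetneq\mathcal G_{\rm LA}^{(m)}\subsetneq\mathcal G_{\rm MoA}^{(m)}.
$$

- *The function $U_{\rm LA}=(x_2)_+\big((x_1)_++\tanh x_1\big)$ lies in $\mathcal G_{\rm LA}^{(1)}$, but in no class $\mathcal G_{\sigma_p,\sigma_q}^{(m)}$.*
- *For each $\lambda>0$, the function $U_{\rm MoA}=(x_2)_+(x_1)_+\tanh(\lambda x_1)$ lies in $\mathcal G_{\rm MoA}^{(1)}$, but not in $\mathcal G_{\rm LA}^{(m)}$.*

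Appendix A.2 contains the proof. It applies unchanged when $\Omega$ is replaced by any neighborhood of the origin, including $\mathbb R^d$.

**Main insight of the averaging.** As a line rotates about the origin, the two sides of a kink can trade places. Their average is unaffected. Hence a product of two activations can have a nonpolynomial mean derivative only if both factors jump in the same Leibniz term. At order five this never happens. At order two it requires both activations to be piecewise affine.

## 5 Conclusion

We reproved the hierarchy of fixed, learnable, and mixed activations by symmetrizing before comparing a network with its target. The reflection $x_1\mapsto-x_1$ gives the quantitative gap between LA and MoA for Type-I FFNs. Averaging the two sides of a line through the origin gives both Type-II separations.

## Appendix A: Proofs

### A.1 Proofs for Section 4.1

#### A.1.1 Inclusions and Exact Representations

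An LA network with one coefficient $\alpha_c=1$ and the others zero is a fixed-activation network with activation $\sigma_c$. To write an LA network as an MoA network, take $\rho>0$ with all $|\rho\alpha_c|<1$. Set $\mathbf v_c=\operatorname{arctanh}(\rho\alpha_c)\,\mathbf e_{d+1}$ and replace each $a_k$ by $a_k/\rho$.

The targets are obtained at width one with $a_1=1$ and all unlisted parameters zero:

- for $T_{\rm LA}$, take $\mathbf w_1=\mathbf e_1$ and $\alpha_2=\alpha_3=1$;
- for $T_{\rm MoA}$, take $\mathbf w_1=\mathbf e_2$ and $\mathbf v_2=\lambda\mathbf e_1$.

Adding neurons with $a_k=0$ gives representations at every width. Strictness of the inclusions will therefore follow from the two lower bounds.

#### A.1.2 Separation of LA from Fixed Activations

Let $f\in\mathcal F_\sigma^{(m)}$ and $\varepsilon=\|T_{\rm LA}-f\|_{\mathcal W^{1,\infty}}$. Then $h(t)=t_++t_+^2-f(t,0)$ is $\varepsilon$-Lipschitz on $[-1,1]$.

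If $r(\sigma)\ge2$, then $f$ is $C^1$, so
$$h'(0^+)-h'(0^-)=1\ge\frac2{m+1}.$$

If $r(\sigma)=1$, then $f(t,0)$ is piecewise affine with at most $m$ breakpoints. It is thus affine on some interval $(b,c)\subset(0,1)$ of length at least $1/(m+1)$, and
$$h'(c^-)-h'(b^+)=2(c-b)\ge\frac2{m+1}.$$

In both cases, (1) gives $\varepsilon\ge1/(m+1)$.

#### A.1.3 Separation of MoA from LA

Let $f\in\mathcal F_{\rm LA}^{(m)}$, $E=T_{\rm MoA}-f$, and $\varepsilon=\|E\|_{\mathcal W^{1,\infty}}$. For $s\in(0,1)$, the function

$$
h(t)=\frac{E(s,t)-E(-s,t)}2=\tanh(\lambda s)\,t_+-\frac{f(s,t)-f(-s,t)}2
$$

is $\varepsilon$-Lipschitz on $[-1,1]$, being an average of two such functions.

Now $f(x_1,x_2)$ is a finite linear combination of terms $\sigma(b+\beta_1x_1+\beta_2x_2)$. A term with $\beta_1=0$ cancels in the last fraction. A term with $\beta_1\ne0$ is smooth near both points $(\pm s,0)$ unless $s=|b/\beta_1|$. So for all but finitely many $s$, the last fraction is differentiable at $t=0$, and (1) gives

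$$
\tanh(\lambda s)=h'(0^+)-h'(0^-)\le2\varepsilon.
$$

Letting $s\uparrow1$ through these values yields $\varepsilon\ge\frac12\tanh\lambda$. This completes the proof of Theorem 4.1. $\qquad\blacksquare$

### A.2 Proofs for Section 4.2

#### A.2.1 Inclusions and Exact Representations

The inclusions follow as in A.1.1, with the pair $(p,q)$ in place of $c$. For a fixed pair with $p>q$, first exchange the two factors of every neuron.

For both targets, take $a_1=1$, $\mathbf w_1=\mathbf e_2$, and $\mathbf u_1=\mathbf e_1$. Setting $\alpha_{2,2}=\alpha_{2,7}=1$ gives $U_{\rm LA}$, and setting $\mathbf v_{2,2}=\lambda\mathbf e_1$ gives $U_{\rm MoA}$. All other parameters are zero, so these representations are available at every width.

#### A.2.2 Mean Derivatives of a Product

**Lemma A.1 (Polynomial dependence on the slope).** *Let $F(\mathbf x)=\sigma(\mathbf w^\top\bar{\mathbf x})\,\tau(\mathbf u^\top\bar{\mathbf x})$ with $\sigma,\tau\in\{\sigma_1,\dots,\sigma_7\}$. If $n\ne r(\sigma)+r(\tau)$, then $M_nF(s)$ is a polynomial in $s$.*

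*Proof.* Write $F(t,st)=A(t)B(t)$ with $A(t)=\sigma(b+\beta t)$ and $B(t)=\tau(c+\gamma t)$. The biases $b,c$ do not depend on $s$, and $\beta,\gamma$ are affine in $s$.

The two one-sided limits of $A^{(j)}$ at $0$ are $\beta^j\sigma^{(j)}(b^+)$ and $\beta^j\sigma^{(j)}(b^-)$, in some order. This includes the constant case $\beta=0$, with $0^0=1$. Hence $D_jA(0)=\beta^jD_j\sigma(b)$, and likewise $D_jB(0)=\gamma^jD_j\tau(c)$.

For small $t\ne0$, the Leibniz rule gives $(AB)^{(n)}=\sum_j\binom njA^{(j)}B^{(n-j)}$. By hypothesis, each $j$ satisfies $j\ne r(\sigma)$ or $n-j\ne r(\tau)$. By (2), every term therefore has a factor whose two limits at $0$ agree, so the mean of the product is the product of the means. Thus

$$
M_nF(s)=\sum_{j=0}^n\binom nj\,D_j\sigma(b)\,D_{n-j}\tau(c)\,\beta^j\gamma^{n-j},
$$

which is a polynomial in $s$. $\qquad\square$

#### A.2.3 Separation of LA from Fixed Pairs

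Since $t_+(st)_+=s_+t_+^2$, we have

$$
U_{\rm LA}(t,st)=s_+t_+^2+(st)_+\tanh t.
$$

The last term equals $st\tanh t$ on one side of $0$ and vanishes on the other. Therefore

$$
M_2U_{\rm LA}(s)=s_++s,
$$

which is not a polynomial.

Suppose that $U_{\rm LA}\in\mathcal G_{\sigma_p,\sigma_q}^{(m)}$. Lemma A.1 and the linearity of $M_2$ force $r(\sigma_p)+r(\sigma_q)=2$, so both activations are piecewise affine. Then $U_{\rm LA}(-t,t)$ is a polynomial of degree at most two for small $t>0$. But it equals $-t\tanh t=-t^2+t^4/3+O(t^6)$, a contradiction.

#### A.2.4 Separation of MoA from LA

The sum $r(\sigma)+r(\tau)$ always lies in $\{2,3,4,\infty\}$. By Lemma A.1 and linearity, $M_5f$ is a polynomial for every $f\in\mathcal G_{\rm LA}^{(m)}$. On the other hand,

$$
U_{\rm MoA}(t,st)=s_+t_+^2\tanh(\lambda t)
$$

vanishes for $t<0$, and for $t>0$ it has the Taylor expansion $s_+(\lambda t^3-\lambda^3t^5/3+\cdots)$. Therefore

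$$
M_5U_{\rm MoA}(s)=\frac12\cdot5!\cdot\Big(-\frac{\lambda^3}3\Big)s_+=-20\lambda^3s_+,
$$

which is not a polynomial. Hence $U_{\rm MoA}\notin\mathcal G_{\rm LA}^{(m)}$. This completes the proof of Theorem 4.2. $\qquad\blacksquare$
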